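# Non-convergence of the gradient flow of an analytic end-point cost without the energy term

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real-analytic system $\dot x=F(x)u$ with Lipschitz fields and a real-analytic cost $a\ge0$, Scagliotti proved that the gradient flow of $\frac12\|u\|_{L^2}^2+\beta a(x_u(1))$ converges, with finite length, from every initial control in $H^1$. We show that the energy term cannot be removed, and that the length is not uniformly bounded in $\beta$.

For every $m$ we exhibit one nilpotent bilinear system with the following property. For every non-empty compact connected set $K\subset\mathbb R^m$ there is a cost $a$, the square of a linear form, such that the gradient flow of $a(x_u(1))$ alone stays bounded in $H^1$, drives the cost to zero, and has a limit set isometric to $K$. In a second example, with six controls and a polynomial cost vanishing at a single point, the flow with the energy term covers a length at least $\beta^\sigma$ inside a fixed ball, for some $\sigma>0$ and all large $\beta$. Both phenomena occur for a non-empty $H^1$-open set of initial controls. The costs are built for the purpose, and the squared Euclidean distance is not covered.

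**Keywords.** Gradient flow, end-point cost, Łojasiewicz–Simon inequality, limit set, iterated integrals.

## 1. Introduction

We study control-linear systems
$$x_u'(s)=F(x_u(s))u(s),\qquad x_u(0)=x_0,\qquad s\in[0,1],\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^{n\times k}$ is Lipschitz and real-analytic, and $u$ ranges in $\mathcal U:=L^2([0,1],\mathbb R^k)$. A real-analytic function $a:\mathbb R^n\to\mathbb R_+$ and a weight $\beta>0$ determine the functionals
$$\mathcal E(u):=a(x_u(1)),\qquad \mathcal F^\beta(u):=\tfrac12\|u\|_{L^2}^2+\beta\mathcal E(u).$$
Scagliotti [13, Corollary 6.2, Theorem 6.3] proved that every solution of
$$\partial_tV_t=-\nabla\mathcal F^\beta(V_t)\tag{1.2}$$
that starts in $H^1$ has finite length and converges. The weight is meant to be large, because the minimizers then approximate shortest horizontal paths from $x_0$ to $\{a=0\}$. After a rescaling of time, the limit of (1.2) as $\beta\to\infty$ is
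$$\partial_tU_t=-\nabla\mathcal E(U_t).\tag{1.3}$$

Without the energy term there is no a priori bound on the trajectories. We ask whether anything else is lost. On a finite-dimensional space of controls, bounded trajectories still converge, by Łojasiewicz's theorem [8]. If moreover $\mathcal E$ is a polynomial, the length of a gradient trajectory of $\mathcal F^\beta$ inside a ball is bounded in terms of the radius, the dimension and the degree [2], hence uniformly in $\beta$. We prove that both statements fail on $\mathcal U$.

Our main result (Theorem 6.2) concerns (1.3). For every $m$ there is a single bilinear system such that, given any bounded continuous path $\Gamma:[0,\infty)\to\mathbb R^m$, a suitable cost $a=\frac12\ell^2$, with $\ell$ linear, produces solutions of the form
$$U_t=\bar u+\big(0,\Gamma(\vartheta(t))\big)+o(1),\qquad \vartheta(t)\to\infty.$$
These solutions are bounded in $H^1$ and satisfy $\mathcal E(U_t)\to0$. Their initial data include a non-empty open subset of $H^1$. In particular, every non-empty compact connected subset of $\mathbb R^m$ is isometric to a limit set.

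The second result (Theorem 7.1) concerns (1.2) itself. For a suitable system, a polynomial cost with a single zero, and an open set of initial data, the trajectories cover a length at least $\beta^\sigma$ inside a fixed ball when $\beta$ is large. The limiting geodesic problem in this example has a unique solution, given by a constant control.

The closest earlier study of (1.3) is due to Gassiat and Suciu [3]. They consider bracket-generating fields, the squared distance from a point, and a white-noise initial control. They prove that, almost surely, the trajectory converges if it stays at bounded $L^2$-distance from its initial datum. On the negative side, the Łojasiewicz inequality is known to fail for non-negative compact quadratic forms of infinite rank [5, §10.1], although their gradient flows converge. Park and Pego [11] found bounded non-convergent solutions of a nonlocal gradient flow with cubic nonlinearity, whose energy is not analytic on $L^2$. We know of no earlier example of a bounded non-convergent trajectory for an analytic end-point cost.

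Several ingredients are borrowed. A valley that winds infinitely often is the classical source of non-convergence for smooth gradient flows [10]. Integrating a square against an increasing coordinate is the device behind the abnormal minimizers of [7, 9]. Trajectories of polynomial equations were realized as abnormal curves in Carnot groups in [4], and an infinite-dimensional counterexample to Sard's theorem was transplanted to an end-point map in [6]. To pass from polynomial equations to arbitrary paths we use [1]. Our contribution is to build the valley from an analytic end-point cost and to prove that the flow never leaves it. The difficulty is that the increasing coordinate is itself controlled, so the flow could destroy its monotonicity.

The paper is arranged as follows. Section 2 collects the preliminary material. In Section 3 we construct the cost and compute its gradient. In Section 4 we prove gradient inequalities and a Sobolev estimate in a thin region around the valley. In Section 5 we deduce that this region traps the flow. Sections 6 and 7 contain the two results described above.

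### 1.1. General notations

A prime denotes differentiation in $s$, and $t$ is the time of the gradient flow. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2$. Gradients, lengths and limit sets refer to this structure. Integrals without limits are taken in $s$ over $[0,1]$. For $f\in H^1$ we use
$$\Big\|f-\int f\Big\|_\infty\le\|f'\|,\qquad \|f\|_\infty^2\le\|f\|^2+2\|f\|\,\|f'\|.\tag{1.4}$$

## 2. Framework and preliminary results

### 2.1. Iterated integrals

For words $\mathbf i$ in the letters $1,\dots,k$, define
$$x_u^{\emptyset}:=1,\qquad x_u^{\mathbf ij}(s):=\int_0^sx_u^{\mathbf i}\,u^j .$$
Take a finite set of words that contains the prefixes of its elements. The corresponding functions $x^{\mathbf i}_u$ solve a system (1.1) with $F(x)u=\sum_ju^j\mathsf A_jx$, where the matrices $\mathsf A_j$ are strictly triangular. These are the *nilpotent bilinear systems* of this paper. Their fields are linear, so they satisfy the assumptions of [13].

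We denote by $\Sigma_{k,L}$ the system given by all words of length at most $L$. Its reachable set is the free Carnot group of rank $k$ and step $L$.

**Lemma 2.1.**

1. *The product $x_u^{\mathbf i}x_u^{\mathbf j}$ is a linear combination, independent of $u$, of iterated integrals of length $|\mathbf i|+|\mathbf j|$.*
2. *The gradient of $u\mapsto x_u^{\mathbf i}(1)$ maps $\mathcal U$ into $H^1$, and it is bounded and Lipschitz on bounded sets.*
3. *For a system as above and a polynomial $a\ge0$, equations (1.2) and (1.3) have a unique solution in $C^1([0,\infty),H^1)$ for every initial datum in $H^1$.*

*Proof.* The first statement is the shuffle formula [12]. It follows from the Leibniz rule by induction on $|\mathbf i|+|\mathbf j|$.

Each component of the gradient, evaluated at $s$, is a finite sum of products of an iterated integral over $[0,s]$ and one over $[s,1]$. Each factor is a continuous polynomial map from $\mathcal U$ to the algebra $H^1$. This proves the second statement, and hence local well-posedness in $H^1$.

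Both functionals are non-negative, so the squared speed of a solution is integrable in time. On bounded time intervals the solution is therefore bounded in $L^2$. By the equation and the second statement, it is also bounded in $H^1$, so it is global. ∎

### 2.2. Polynomial differential equations

Let $X$ be a polynomial vector field on $\mathbb R^d$ of degree at most $D$, where $D\ge1$. Let $\Pi:\mathbb R^d\to\mathbb R^m$ be linear, and let $\alpha\in\{0,1\}$. Denote by $\bar y$ the solution of $d\bar y/d\theta=X(\bar y)$ with $\bar y(0)=0$.

We call $(X,\Pi,\alpha)$ *admissible* if $\bar y$ exists for all $\theta\ge0$ and, for some $B$,
$$\sup_{\theta\ge0}|\bar y(\theta)|\le B-1,\qquad \xi\cdot\frac{\partial X}{\partial y}(y)\,\xi\le\alpha|\xi|^2\quad\text{for }|y|\le B,\ \xi\in\mathbb R^d.\tag{2.1}$$

We use the following result of Bournez and Pouly.

**Theorem 2.2** ([1, Theorem 1.3]). *There is a fixed polynomial vector field on a Euclidean space with the following property. For all continuous $f:\mathbb R\to\mathbb R$ and $h:\mathbb R\to(0,\infty)$, it has an integral curve $\xi$, defined on $\mathbb R$, whose first coordinate satisfies $|\xi_1-f|\le h$ everywhere.*

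**Lemma 2.3.** *For every $m\ge1$ there exist $d,D$ with the following property. For every bounded continuous $\Gamma:[0,\infty)\to\mathbb R^m$ there are an admissible triple $(X,\Pi,1)$, a vector $p_*$, and an increasing homeomorphism $\varphi$ of $[0,\infty)$ such that*
$$\Pi\bar y(\theta)+p_*-\Gamma(\varphi(\theta))\to0\qquad\text{as }\theta\to\infty.$$

*Proof.* Let $Y$ be the product of $m$ copies of the field in Theorem 2.2, and let $D_0$ be its degree. There are an integral curve $\xi(\varsigma)$ of $Y$ and a coordinate projection $\Pi_0$ with $\Pi_0\xi(\varsigma)-\Gamma(\varsigma)\to0$. The functions
$$\nu:=(1+|\xi|^2)^{-1},\qquad z:=\nu\xi,\qquad p:=\Pi_0\xi$$
are bounded for $\varsigma\ge0$. The new time defined by $d\theta=\nu^{-D_0}d\varsigma$ covers $[0,\infty)$. In terms of the polynomial $\widetilde Y(z,\nu):=\nu^{D_0}Y(z/\nu)$,
$$\frac{d\nu}{d\theta}=-2\nu\, z\cdot\widetilde Y,\qquad \frac{dz}{d\theta}=\nu\widetilde Y-2(z\cdot\widetilde Y)z,\qquad \frac{dp}{d\theta}=\Pi_0\widetilde Y .$$
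Thus $(\nu,z,p)$ is a bounded orbit of a fixed polynomial field. Translate its initial point to the origin, and multiply the field by a small positive constant to obtain (2.1) with $\alpha=1$. Neither operation changes the dimension or the degree. ∎

## 3. Construction of the end-point cost

Fix an admissible triple and an integer $N>12D$, to be chosen below. Set $k:=d+m+2$, and split the control as
$$u=(c,v,\eta,q)\in\mathbb R\times\mathbb R^d\times\mathbb R\times\mathbb R^m.$$
Define
$$\tau(s):=\int_0^sc,\qquad w(s):=\int_0^sv,\qquad T:=\tau(1),\qquad \varepsilon:=\int\eta,\qquad p:=\int q,$$
and
$$\rho:=\varepsilon+\alpha\tau^3,\qquad b:=\tau^2(1-\tau)^2,\qquad \kappa:=b/\rho .$$
A subscript $\tau$ denotes a derivative with respect to $\tau$. For $\varepsilon\ne0$ we put
$$y:=\varepsilon^{-6}w,\qquad r(s):=\int_0^s\big(\rho y'-bcX(y)\big),\qquad \mu:=p-\Pi y(1),$$
$$Q:=\int c|r|^2+|r(1)|^2,\qquad H:=\tfrac12\big(Q+|\mu|^2+(T-1)^2\big),$$
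and finally
$$\mathcal P(u):=\varepsilon^N+\varepsilon^{12D}H.\tag{3.1}$$

To explain the definition, set
$$\Theta_\varepsilon(\tau):=\int_0^\tau\kappa\,d\tau,\qquad\Theta(\varepsilon):=\Theta_\varepsilon(1).$$
For both values of $\alpha$, we have $\Theta(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. If $c>0$ and $\varepsilon>0$, then $H=0$ means
$$y=\bar y(\Theta_\varepsilon(\tau)),\qquad T=1,\qquad p=\Pi\bar y(\Theta(\varepsilon)).$$
This set is the valley. The term $\varepsilon^N$ pushes $\varepsilon$ to zero, and so it should force $p$ to follow $\Pi\bar y$ indefinitely. Note that $Q$ can be negative if $c$ changes sign.

**Lemma 3.1.** *The functional $\mathcal P$ is a polynomial in $\varepsilon$, in $p$, and in the final values of finitely many iterated integrals of $(c,v)$. In particular, it extends to $\mathcal U$. There is $L=L(D,N)$ such that $\mathcal P(u)=\ell(x_u(1))$ for a linear form $\ell$ on the state space of $\Sigma_{k,L}$.*

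*Proof.* The expression $\varepsilon^{6D}X(\varepsilon^{-6}w)$ is a polynomial in $(\varepsilon,w)$. By Lemma 2.1, $\varepsilon^{6D}r(s)$ is a polynomial in $\varepsilon$ whose coefficients are linear combinations of iterated integrals of $(c,v)$. Squaring and integrating against $c$ shows that $\varepsilon^{12D}Q$ has the stated form, and the other terms clearly do. All degrees and word lengths are bounded in terms of $D$ and $N$. A further application of Lemma 2.1 gives $\ell$. ∎

We now compute the gradient. Set
$$J:=\frac{\partial X}{\partial y}(y),\qquad \lambda(s):=r(1)+\int_s^1cr,\qquad \psi:=-\rho r+(\rho_\tau\mathrm{Id}+bJ^\top)\lambda .$$

**Lemma 3.2.** *If $u\in H^1$ and $\varepsilon>0$, then $\nabla_\eta\mathcal P$ is constant in $s$, and*
$$\nabla_c\mathcal P=\varepsilon^{12D}\chi,\qquad \nabla_v\mathcal P=\varepsilon^{12D-6}\phi,\qquad \nabla_q\mathcal P=\varepsilon^{12D}\mu,\tag{3.2}$$
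*where*
$$\phi=\rho\lambda-\int_s^1bcJ^\top\lambda-\Pi^\top\mu,\tag{3.3}$$
$$\chi=T-1+\tfrac12|r|^2-b\lambda\cdot X(y)+\int_s^1\lambda\cdot\big(\rho_\tau y'-b_\tau cX(y)\big).\tag{3.4}$$
*Moreover,*
$$\phi'=c\psi,\qquad\chi'=-\psi\cdot y'.\tag{3.5}$$

*Proof.* The functional depends on $\eta$ and $q$ only through their means. For variations with $\varepsilon$ fixed,
$$\tfrac12\delta Q=\tfrac12\int|r|^2\delta c+\int\lambda\cdot\delta r',$$
$$\delta r'=\rho\,\delta y'-bcJ\,\delta y+\big(\rho_\tau y'-b_\tau cX(y)\big)\delta\tau-bX(y)\,\delta c .$$
Fubini's theorem gives (3.2)–(3.4). To obtain (3.5), differentiate (3.3) and (3.4), using $\lambda'=-cr$ and $r'=\rho y'-bcX(y)$. ∎

## 4. Gradient inequalities near the valley

Given a small $\varepsilon_*\in(0,1)$, let $\Omega$ be the set of $u\in H^1$ such that
$$0<\varepsilon\le\varepsilon_*,\qquad\|u'\|\le\tfrac14,\qquad|T-1|\le\tfrac14,\qquad|w(1)|\le\tfrac14,\qquad\mathcal P(u)\le2\varepsilon^N.\tag{4.1}$$
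Throughout this section $u\in\Omega$. By (1.4), we have $\frac12\le c\le\frac32$ and $|v|\le\frac12$. Hence $0\le\tau\le\frac54$ and $Q\ge0$, and
$$\varepsilon^N\le\mathcal P\le2\varepsilon^N,\qquad 0\le H\le\varepsilon^{N-12D}.\tag{4.2}$$

The letter $C$ denotes constants that depend only on the admissible triple, on $B$ and on $D$. The letter $M$ denotes exponents that depend only on $D$. Neither depends on $N$, $\varepsilon_*$ or $u$. We write $f_1\preceq f_2$ for $f_1\le C\varepsilon^{-M}f_2$. For a fixed $\gamma>0$, (4.2) gives the implication
$$f\preceq H^\gamma\quad\Longrightarrow\quad f\le\varepsilon^3,\tag{4.3}$$
provided that $N$ is large and then $\varepsilon_*$ is small. We use (4.3) finitely many times, so the required $N$ depends only on $D$.

We have $\varepsilon\le\rho\le C$ and $|\partial_\tau^j\kappa|\le C\varepsilon^{-1-j}$ for $j=0,1,2$. Furthermore,
$$\alpha\int c\kappa\le\int_0^{5/4}\frac{\tau^2\,d\tau}{\varepsilon+\tau^3}\le\tfrac13\log(1+2/\varepsilon).$$
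Grönwall's inequality therefore yields
$$\xi(0)=0,\quad \xi\cdot\xi'\le\alpha c\kappa|\xi|^2+|f|\,|\xi|\quad\Longrightarrow\quad|\xi|\le C\varepsilon^{-1}\|f\|.\tag{4.4}$$
This holds on every initial subinterval of $[0,1]$, and also with $s$ reversed.

Set $e:=r'/c$ and $E:=\|e\|$, so that
$$y'=c\big(\kappa X(y)+e/\rho\big).\tag{4.5}$$
We first show that the elements of $\Omega$ lie close to the valley.

**Lemma 4.1.** *On $\Omega$ we have $E^2\preceq Q^{1/2}$ and $\|e\|_\infty^2\preceq E$. Moreover,*
$$\|y\|_\infty\le B,\qquad\|y'\|_\infty\le C\varepsilon^{-1},\qquad|T-1|\le\varepsilon^3,\qquad|p-\Pi\bar y(\Theta(\varepsilon))|\le C\varepsilon.\tag{4.6}$$
*In particular, $\|v\|_\infty\le C\varepsilon^5$ and $\|u\|_{H^1}\le C$.*

*Proof.* Since $e=\rho y'/c-bX(y)$ and $X$ has degree at most $D$, (4.1) gives $\|e\|_{H^1}\preceq1$. Therefore
$$\tfrac12E^2\le\int r'\cdot e=r(1)\cdot e(1)-\int r\cdot e'\preceq Q^{1/2},$$
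and (1.4) gives $\|e\|_\infty^2\preceq E$. By (4.3), each of $\|e\|_\infty$, $|\mu|$ and $|T-1|$ is at most $\varepsilon^3$.

Let $\xi:=y-\bar y(\Theta_\varepsilon(\tau))$. As long as $|y|\le B$, (2.1) and (4.5) allow us to apply (4.4) with $f=ce/\rho$. This gives $|\xi|\le C\varepsilon<1$. By continuity, $|y|\le B$ and $|\xi|\le C\varepsilon$ on all of $[0,1]$.

The bound on $y'$ now follows from (4.5). The bound on $p$ follows from those on $\mu$ and $\xi(1)$, together with $|\Theta_\varepsilon(T)-\Theta(\varepsilon)|\le C\varepsilon^{-1}|T-1|$. Finally, both $\int u$ and $\|u'\|$ are bounded. ∎

Put
$$\Lambda:=\|\lambda\|,\qquad W:=\Lambda+|\mu|+|T-1|,\qquad g:=\|\nabla\mathcal P(u)\|.$$

**Lemma 4.2.** *On $\Omega$ we have $W\le CH^{1/2}$ and*
$$Q\le\tfrac32\Lambda E,\qquad\|r\|_\infty+\|\psi\|_\infty\le C\Lambda^{1/4}E^{3/4},\qquad\|\lambda\|_\infty\le C\Lambda^{3/4}E^{1/4}.$$

*Proof.* The definition of $\lambda$ gives $\|\lambda\|_\infty+\|\lambda'\|\le CQ^{1/2}$, whence the bound on $W$. Since $r(0)=0$ and $\lambda(1)=r(1)$, an integration by parts gives
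$$Q=\int\lambda\cdot r'=\int c\,\lambda\cdot e\le\tfrac32\Lambda E.$$
Next,
$$\|r\|_\infty^2\le2\int c|r||e|\le CQ^{1/2}E,\qquad \|\psi\|_\infty\le C\|r\|_\infty,$$
and (1.4) gives $\|\lambda\|_\infty^2\le C\Lambda Q^{1/2}$. It remains to insert the bound on $Q$. ∎

The next inequalities replace the Łojasiewicz–Simon inequality. The first will keep the flow near the valley, and the second will keep it moving.

**Proposition 4.3.** *On $\Omega$ we have*
$$H^{3/4}\preceq W\preceq g,\qquad g\ge C^{-1}\varepsilon^{N+2}.$$

*Proof.* Lemmas 4.1 and 4.2 give $Q\preceq\Lambda Q^{1/4}$, that is, $Q^{3/4}\preceq\Lambda$. Since $|\mu|$ and $|T-1|$ are at most $1$, we obtain $H^{3/4}\preceq W$.

By (3.2), $\|\phi\|+\|\chi\|+|\mu|\preceq g$. Set $\zeta(s):=\int_s^1bcJ^\top\lambda$ and $f:=\phi+\Pi^\top\mu$. Then
$$\rho\lambda=\zeta+f,\qquad-\zeta'=c\kappa J^\top(\zeta+f),\qquad\zeta(1)=0.$$
The reversed form of (4.4) gives $\|\zeta\|_\infty\le C\varepsilon^{-2}\|f\|$, so $\Lambda\preceq g$. Integrating (3.4), we find
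$$|T-1|\le\|\chi\|+Q+C\varepsilon^{-1}\Lambda\preceq g,$$
where we used $Q\le CQ^{3/4}\preceq\Lambda$. Thus $W\preceq g$.

For the last inequality we construct a direction along which $H$ is stationary. Let $\xi$ solve
$$\xi'=c\kappa J\xi-y'/\rho,\qquad\xi(0)=0.$$
By (4.4) and (4.6), $|\xi|\le C\varepsilon^{-3}$ and $|\xi'|\le C\varepsilon^{-4}$. Hence the variation
$$\delta u:=\big(0,\ 6\varepsilon^5y'+\varepsilon^6\xi',\ 1,\ \Pi\xi(1)\big)$$
has norm at most $C\varepsilon^{-3}$. It induces $\delta\varepsilon=1$, $\delta y=\xi$, $\delta\mu=0$ and
$$\delta r'=y'+\rho\xi'-bcJ\xi=0.$$
Therefore $\delta H=0$, and
$$\langle\nabla\mathcal P,\delta u\rangle=N\varepsilon^{N-1}+12D\varepsilon^{12D-1}H\ge\varepsilon^{N-1}.$$
The Cauchy–Schwarz inequality concludes the proof. ∎

We now prove the estimate that will keep $c$ positive. It is the reason for the double zeros of $b$ and for the exponent $6$.

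**Proposition 4.4.** *On $\Omega$ we have*
$$-\langle(\nabla\mathcal P)',u'\rangle\le-\tfrac1{16}\varepsilon^{12D}E^2+C\varepsilon^3g,\tag{4.7}$$
$$\varepsilon^{12D}\|\chi-\chi(0)\|\le\varepsilon^{12D}E^2+C\varepsilon^3g.\tag{4.8}$$

*Proof.* Call a quantity $\mathcal R$ a *remainder* if
$$|\mathcal R|\preceq W^2+W^{7/4}E^{1/4}+W^{1/4}E^{7/4}+W^{3/4}E^{3/4}.$$
Young's inequality gives $|\mathcal R|\le\frac1{16}E^2+C\varepsilon^{-M}(W^2+W^{6/5})$. Since $W\le CH^{1/2}$ and $W\preceq g$, the last term is $\preceq H^{1/10}g$. By (4.3),
$$|\mathcal R|\le\tfrac1{16}E^2+\varepsilon^3g.\tag{4.9}$$

Lemma 3.2 yields
$$-\langle(\nabla\mathcal P)',u'\rangle=-\varepsilon^{12D}\int\psi\cdot(cy''-c'y')=-\varepsilon^{12D}\int c^2\psi\cdot(y'/c)'.$$
Differentiating (4.5), we get
$$(y'/c)'=cZ+c\kappa\rho^{-1}Je+(e/\rho)',\qquad Z:=\kappa_\tau X(y)+\kappa^2JX(y).$$
Accordingly, the left-hand side of (4.7) is $\varepsilon^{12D}(I_1+I_2+I_3)$, and we treat the three terms in order.

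Since $b$ has double zeros at $0$ and $1$, we have $Z(0)=0$ and $|Z(1)|\preceq|T-1|$. By (3.5),
$$I_1=-\int c^2\phi'\cdot Z=\int\phi\cdot(c^2Z)'-c(1)^2\phi(1)\cdot Z(1).$$
We have $|\phi(1)|\le C(\|\lambda\|_\infty+|\mu|)$, so the boundary term is a remainder by Lemma 4.2. By (4.6), $|Z|\le C\varepsilon^{-2}$ and $|Z'|\le C\varepsilon^{-3}$. The integral is therefore at most $C\varepsilon^{-3}\|\phi\|$.

The term $I_2=-\int c^3\kappa\rho^{-1}\psi\cdot Je$ satisfies $|I_2|\preceq\|\psi\|_\infty E$, so it is a remainder.

Since $r$, $\rho_\tau$ and $b$ vanish at $s=0$, we have $\psi(0)=0$. Thus
$$I_3=-\int c^2\psi\cdot(e/\rho)'=\int\rho^{-1}(c^2\psi)'\cdot e-\big(c^2\rho^{-1}\psi\cdot e\big)(1).$$
From $r(1)=\lambda(1)$ we get $|\psi(1)|\le C\|\lambda\|_\infty$. By Lemmas 4.1 and 4.2, the boundary term has absolute value $\preceq W^{3/4}E^{3/4}$. Differentiating the definition of $\psi$, and using $\|c'\|\le\frac14$ and $\|\lambda\|_\infty\le C\|r\|_\infty$, we find
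$$\|(c^2\psi)'+\rho c^3e\|\preceq\|r\|_\infty .$$
Hence $I_3$ equals $-\int c^3|e|^2$ up to a remainder.

Altogether, for a single remainder $\mathcal R$,
$$I_1+I_2+I_3\le-\tfrac18E^2+C\varepsilon^{-3}\|\phi\|+\mathcal R.$$
Since $\varepsilon^{12D}\|\phi\|\le\varepsilon^6g$, (4.9) proves (4.7).

Finally, (3.5) and (4.5) give $\chi'=-\phi'\cdot\kappa X(y)-c\psi\cdot e/\rho$. As $\kappa$ vanishes at $s=0$,
$$\chi(s)-\chi(0)=-\big(\kappa\,\phi\cdot X(y)\big)(s)+\int_0^s\phi\cdot(\kappa X(y))'-\int_0^sc\,\psi\cdot e/\rho .$$
The first two terms have $L^2$-norm at most $C\varepsilon^{-2}\|\phi\|$, and the norm of the third is a remainder. This proves (4.8). ∎

## 5. Trapping of the trajectories

For $0<\varepsilon_\circ<\varepsilon_*/2$, let $\mathcal O\subset\Omega$ be the open subset of $H^1$ defined by
$$0<\varepsilon<\varepsilon_\circ,\qquad\|u'\|<\tfrac18,\qquad|T-1|<\tfrac14,\qquad|w(1)|<\tfrac14,\qquad\mathcal P(u)<2\varepsilon^N.$$
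It is non-empty. Indeed, for small $\varepsilon$ take
$$c\equiv1,\qquad w(s)=\varepsilon^6\bar y(\Theta_\varepsilon(s)),\qquad\eta\equiv\varepsilon,\qquad q\equiv\Pi\bar y(\Theta(\varepsilon)).$$
Then $H=0$ and $\|u'\|\le C\varepsilon^4$.

In view of Section 7, we allow a small perturbation of the gradient flow of $\frac12\mathcal P^2$. A subscript $t$ means evaluation at $U_t$.

**Proposition 5.1.** *Let $N$ be large enough in terms of $D$, and then let $\varepsilon_*$ and $\varepsilon_\circ$ be small enough. Let $U\in C^1([0,t_*),H^1)$, with $t_*\le\infty$, satisfy $U_0\in\mathcal O$ and $\varepsilon_t>0$ for all $t<t_*$. Assume that*
$$\|\partial_tU_t+\mathcal P(U_t)\nabla\mathcal P(U_t)\|_{H^1}\le\varepsilon_t^{2N+6}\qquad\text{whenever }U_t\in\Omega.\tag{5.1}$$
*Then $U_t\in\Omega$ for every $t<t_*$, and*
$$\int_0^{t_*}\mathcal P\,\big(\varepsilon^3g+\varepsilon^{12D}E^2\big)\,dt<\infty.\tag{5.2}$$
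*If $t_*=\infty$, then $\varepsilon_t\to0$.*

*Proof.* Suppose that $U_t\in\Omega$ on $[0,t_1]$, where $0<t_1<t_*$. We show that all the inequalities in (4.1) are strict at $t_1$.

By Proposition 4.3 and (4.2), $\varepsilon^{2N+6}\le\varepsilon^3\mathcal Pg\le\frac12\mathcal Pg$ on $\Omega$. Hence (5.1) gives
$$\frac{d\mathcal P}{dt}\le-\tfrac12\mathcal Pg^2,\qquad\Big|\frac{d\varepsilon}{dt}\Big|\le\tfrac32\mathcal Pg.\tag{5.3}$$
In particular, $\varepsilon_t\le\mathcal P(U_0)^{1/N}\le2\varepsilon_\circ<\varepsilon_*$. The conditions on $T$ and on $w(1)=\varepsilon^6y(1)$ are strict by (4.6).

Using $g\ge C^{-1}\varepsilon^{N+2}$, (4.2) and (5.3), we obtain
$$\mathcal P\varepsilon^3g\le C\varepsilon^{1-N}\mathcal Pg^2\le-C\,\mathcal P^{\frac1N-1}\frac{d\mathcal P}{dt}.$$
Therefore
$$\int_0^{t_1}\mathcal P\varepsilon^3g\,dt\le CN\varepsilon_\circ.\tag{5.4}$$
By (4.7) and (5.1),
$$\frac12\frac d{dt}\|U_t'\|^2\le-\tfrac1{16}\mathcal P\varepsilon^{12D}E^2+C\mathcal P\varepsilon^3g.$$
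For small $\varepsilon_\circ$ it follows that
$$\|U_{t_1}'\|^2+\frac18\int_0^{t_1}\mathcal P\varepsilon^{12D}E^2\,dt\le\frac1{64}+CN\varepsilon_\circ<\frac1{16}.\tag{5.5}$$

Suppose finally that $\mathcal P=2\varepsilon^N$ at $t_1$. Then $H\ge\varepsilon^N$ at that time, and Proposition 4.3 gives
$$g\ge C^{-1}\varepsilon^{M+3N/4}>6N\varepsilon^{N-1},$$
provided that $N>4M+4$ and $\varepsilon_*$ is small. By (5.3),
$$\frac d{dt}\big(\mathcal P-2\varepsilon^N\big)\le\tfrac12\mathcal Pg\,\big(6N\varepsilon^{N-1}-g\big)<0\qquad\text{at }t_1.$$
This is impossible, because $\mathcal P-2\varepsilon^N$ is non-positive on $[0,t_1]$ and vanishes at $t_1$.

Thus $U_{t_1}$ is an interior point of $\Omega$. Since $\Omega$ is closed in $\{\varepsilon>0\}$, the curve stays in $\Omega$ on $[0,t_*)$. The estimates (5.4) and (5.5) give (5.2).

Lastly, (5.3) and Proposition 4.3 give $d\mathcal P/dt\le-C^{-1}\varepsilon^{3N+4}$. If $t_*=\infty$, this and (4.2) force $\mathcal P\to0$ and $\varepsilon\to0$. ∎

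## 6. Non-convergence of the gradient flow

In this section we consider the system $\Sigma_{k,L}$ and the form $\ell$ of Lemma 3.1, with the cost $a=\frac12\ell^2$. Then $\mathcal E=\frac12\mathcal P^2$. We identify vectors with constant controls.

**Proposition 6.1.** *Let $U$ solve (1.3) with $U_0\in\mathcal O$. Then $U_t\in\Omega$ for all $t\ge0$, and $\varepsilon_t\to0$. Moreover, there is $\bar u\in\mathcal U$ such that*
$$\big\|U_t-\bar u-\big(0,0,0,\Pi\bar y(\Theta(\varepsilon_t))\big)\big\|\to0 .$$

*Proof.* The left-hand side of (5.1) is zero. If $\varepsilon_t$ first vanished at a finite time $t_*$, Proposition 5.1 and (4.2) would give $\mathcal P(U_{t_*})=0$. The solution would then reach an equilibrium in finite time, contradicting local uniqueness. So Proposition 5.1 applies with $t_*=\infty$.

By Lemma 4.1, $v_t\to0$ and $T_t\to1$. Since $c_t-T_t$ is the mean-zero part of $c_t$,
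$$\|\partial_t(c_t-T_t)\|\le\mathcal P\varepsilon^{12D}\|\chi-\chi(0)\|.$$
The right-hand side is integrable in $t$ by (4.8) and (5.2), so $c_t$ converges.

By Lemma 3.2, the functions $\eta_t-\varepsilon_t$ and $q_t-p_t$ do not depend on $t$. The last estimate in (4.6) completes the proof. ∎

We can now prove the main result.

**Theorem 6.2.** *For every $m\ge1$ there is a nilpotent bilinear system $\Sigma_{k,L}$ with the following property. For every bounded continuous $\Gamma:[0,\infty)\to\mathbb R^m$ there exist a linear form $\ell$ and a non-empty open set $\mathcal O\subset H^1([0,1],\mathbb R^k)$ such that, for the cost $a=\frac12\ell^2$, every solution of (1.3) with $U_0\in\mathcal O$ satisfies:*

1. *it is bounded in $H^1$, hence pre-compact in $\mathcal U$, and $\mathcal E(U_t)\to0$;*
2. *there are $\bar u\in\mathcal U$ and a continuous $\vartheta:[0,\infty)\to[0,\infty)$, with $\vartheta(t)\to\infty$, such that*
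$$\big\|U_t-\bar u-\big(0,\Gamma(\vartheta(t))\big)\big\|\to0 .$$

*Proof.* Apply the construction to the triple given by Lemma 2.3. The integers $d$ and $D$ depend only on $m$. Hence so do $k$, $N$ and $L$.

The first statement follows from Proposition 6.1, Lemma 4.1 and (4.2). For the second, take $\vartheta(t):=\varphi(\Theta(\varepsilon_t))$ and absorb the constant $p_*$ into $\bar u$. ∎

The limit set of a pre-compact trajectory is always non-empty, compact and connected. For subsets of Euclidean spaces there is no further restriction.

**Corollary 6.3.** *Let $K\subset\mathbb R^m$ be non-empty, compact and connected. In Theorem 6.2 one can choose $\ell$ and $\mathcal O$ so that the limit set of every trajectory starting in $\mathcal O$ is isometric to $K$.*

*Proof.* Fix a point of $K$. For every $j\ge1$, choose a closed polygon based at that point, with sides shorter than $1/j$, whose vertices form a $1/j$-dense subset of $K$. Let $\Gamma$ traverse the $j$-th polygon during $[j-1,j]$. Its limit set is $K$. Since $\vartheta$ is continuous and tends to infinity, the limit set of $U$ is $\bar u+\{0\}\times K$. ∎

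## 7. A lower bound for the length as $\beta\to\infty$

We return to (1.2), whose trajectories have finite length by [13]. We now use a spiral that converges but has infinite length. This allows the cost to vanish at one point only.

**Theorem 7.1.** *There exist a nilpotent bilinear system with six controls, a polynomial $a\ge0$, a non-empty open set $\mathcal O\subset H^1([0,1],\mathbb R^6)$, and constants $R,\sigma>0$ with the following properties.*

1. *The function $a$ has exactly one zero $x_1$. There is a unique control of minimal norm steering $x_0$ to $x_1$, and it is constant.*
2. *For every $u_0\in\mathcal O$ and every $\beta\ge\beta_0(u_0)$, the solution of (1.2) with $V_0=u_0$ satisfies, for some $t_\beta<\infty$,*
$$\sup_{t\le t_\beta}\|V_t\|_{H^1}\le R,\qquad\int_0^{t_\beta}\|\partial_tV_t\|\,dt\ge\beta^\sigma .$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take $d=m=2$, $D=3$, $\Pi=\mathrm{Id}$, $\alpha=0$, and
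$$X(y):=\big(i-|y+1|^2\big)(y+1),\qquad\bar y(\theta)=\frac{\exp(i\theta)}{\sqrt{1+2\theta}}-1 .$$
The symmetric part of the Jacobian of $X$ is non-positive, so the triple is admissible. Moreover, $\Theta(\varepsilon)=1/(30\varepsilon)$. Fix $N$ as in Proposition 5.1. From now on the constants may depend on $N$, and we decrease $\varepsilon_*$ when necessary.

As state variables we take $\int_0^s\eta$, $\int_0^sq$, and the iterated integrals of $(c,v)$ up to a sufficiently large length. By Lemma 3.1, $\mathcal P(u)=P(x_u(1))$ for a polynomial $P$. Let $x_1$ be the end-point of the constant control $u_1$ given by $c=1$, $v=0$, $\eta=0$, $q=-1$.

On $\Omega$, Lemma 4.1 gives $|p+1|\le C\varepsilon^{1/2}$, and it shows that the iterated integrals involving $v$ are $O(\varepsilon^5)$. The final values of those involving only $c$ are $T^j/j!$, with $|T-1|\le\varepsilon^3$. Therefore
$$|x_u(1)-x_1|\le C\varepsilon^{1/2}\qquad\text{on }\Omega.\tag{7.1}$$
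Letting $\varepsilon\to0$ in $\Omega$, we find $P(x_1)=0$. Hence
$$a(x):=\tfrac12P(x)^2+|x-x_1|^{4N+16}$$
vanishes exactly at $x_1$. Every control that reaches $x_1$ has mean $u_1$, so $u_1$ is the unique one of minimal norm. This proves the first statement.

Set $U_t:=V_{t/\beta}$. By Lemma 2.1 and (7.1), whenever $U_t\in\Omega$ we have
$$\|\partial_tU_t+\mathcal P(U_t)\nabla\mathcal P(U_t)\|_{H^1}\le C\beta^{-1}+C\varepsilon_t^{2N+7}.$$
Let $\varepsilon_\beta:=\beta^{-1/(2N+7)}$, and take $\beta$ so large that $\varepsilon_\beta<\varepsilon(u_0)$. Let $t_*\le\infty$ be the first time at which $\varepsilon_t=\varepsilon_\beta$. If $\varepsilon_*$ is small, (5.1) holds on $[0,t_*)$. By Proposition 5.1, the curve stays in $\Omega$ on this interval, and $t_*$ is finite. We set $t_\beta:=t_*/\beta$, and we take for $R$ the $H^1$-bound of Lemma 4.1.

For every integer $j$ with $\Theta(\varepsilon(u_0))<j\pi<\Theta(\varepsilon_\beta)$, let $t_j<t_*$ be the first time at which $\Theta(\varepsilon_t)=j\pi$. These times increase with $j$. By (4.6),
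$$\Big|p_{t_j}+1-\frac{(-1)^j}{\sqrt{1+2\pi j}}\Big|\le\frac Cj .$$
For large $j$ it follows that
$$\|U_{t_{j+1}}-U_{t_j}\|\ge|p_{t_{j+1}}-p_{t_j}|\ge C^{-1}j^{-1/2}.$$
Summing over $j$, we see that the length of $U$ on $[0,t_*]$ is at least
$$C^{-1}\varepsilon_\beta^{-1/2}-C(u_0)=C^{-1}\beta^{1/(4N+14)}-C(u_0).$$
Length is invariant under the change of time, so the second statement holds with $\sigma=1/(4N+15)$. ∎

## Conclusions

The energy term in the convergence theorem of [13] cannot be replaced by an assumption of compactness. Without it, a bilinear system with a convex quadratic cost can have pre-compact gradient trajectories that follow any prescribed bounded finite-dimensional path. With it, the length covered inside a fixed ball can grow at least like a power of the weight, even when the limiting geodesic problem has a unique solution.

We have not tried to optimize the dimension of the state or the exponent $\sigma$, and our sets of initial data are only shown to be open in $H^1$. In Theorem 6.2 the cost vanishes on a hyperplane, and in Theorem 7.1 its minimum is degenerate. We do not know whether the same phenomena occur for $a(x)=|x-x_1|^2$.
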